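# Asymptotic equivalence for the empirical ROC curve over Hölder balls: two sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical receiver operating characteristic (ROC) curve of two independent samples of comparable sizes as a statistical experiment. The logarithm of the slope of the true curve ranges over a Hölder ball of exponent $\beta$. The experiment is asymptotically equivalent, in the sense of Le Cam, to an explicit white noise model with a randomly perturbed time axis if and only if $\beta>1/2$. It is asymptotically equivalent to some Gaussian experiment if and only if $\beta>1$, and we then give such an experiment explicitly. The threshold for Gaussian approximation is thus $1$, whereas it is $1/2$ in density estimation and regression. We also prove local asymptotic normality at every fixed pair of continuous distributions, with no smoothness assumption, and compute the information.

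**Keywords:** receiver operating characteristic curve; asymptotic equivalence; ranks; white noise; local asymptotic normality; weighted area

## 1 Introduction

The subject of this paper is the information that two samples carry about their receiver operating characteristic (ROC) curve. If the scores of healthy and diseased subjects have cumulative distribution functions (cdfs) $F$ and $G$, this curve is

$$R(v)=1-G(F^{-1}(1-v))\quad\text{for }0\le v\le1. \tag{1}$$

Inference on $R$ usually rests on a Gaussian limit for one chosen statistic. We ask whether the whole empirical curve can be replaced by a Gaussian observation, for all decision problems with bounded loss at once. This property is asymptotic equivalence (see [Le Cam, 1986]).

ROC curves describe the accuracy of diagnostic tests and classifiers. The same data are used to estimate partial areas, to estimate the slope, which is a likelihood ratio, and to test the shape of the curve. Weak convergence of the empirical curve does not determine the best possible performance in these problems. An equivalence theorem moves all of them to a single continuous model.

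Gaussian limits for ROC curves are well understood. [Hsieh and Turnbull, 1996] approximate the empirical curve with two Brownian bridges. [Beare and Kaji, 2026] show that convergence in distribution in $L^1$ holds exactly for absolutely continuous curves. [Lloyd and Yong, 1999] compare smoothed and empirical curves. Our starting point is [Li and Potiron, n.d.], who smooth the scores with delta-sequences and use a Gaussian process limit to treat partial and weighted areas. The covariance in their Lemma 6 should read $F(t_i)(1-F(t_j))$, which changes their variances for the areas. We use none of their results.

The empirical curve is determined by the ranks, for which the likelihood theory that we know of is local. [Hájek and Šidák, 1967] treat alternatives close to $F=G$. [Bickel and Ritov, 1997] prove local asymptotic normality (LAN) of ranks in regular transformation models, and [Hoff et al., 2014] do so for Gaussian copulas. Global equivalence to white noise holds above smoothness $1/2$ for regression ([Brown and Low, 1996]), density estimation ([Nussbaum, 1996]) and binary regression ([Grama and Nussbaum, 1998]). [Brown and Zhang, 1998] give counterexamples at $1/2$, and [Ray and Schmidt-Hieber, 2018] obtain rates. We know of no published global theorem for two-sample ranks.

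Suppose that the sample sizes are comparable and that $\log R'$ ranges over a Hölder ball of exponent $\beta$. Theorem 1 shows that the empirical curve is equivalent to a randomly warped white noise model exactly when $\beta>1/2$. Theorem 2 shows that it is equivalent to a Gaussian experiment exactly when $\beta>1$. Its negative part covers every choice of means and covariances. Theorem 3 gives LAN at every fixed pair of continuous cdfs. Proposition 1 shows that, when $F$ is unknown and the set of decisions is finite, the raw scores do not lower the minimax risk over the ball.

The proofs view the ranks as a binary regression whose design points are hidden. These points differ from a regular grid by a small Brownian bridge. For $\beta>1$ the bridge acts as additive noise. For $\beta=1$ it can act as a random phase, which produces a nonconstant likelihood ratio bounded away from zero and infinity. No pair of Gaussian laws has such a ratio. At $\beta=1/2$ the hidden design blurs the usual counterexamples, and we place known ramps in the curve to recover it.

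## 2 Setting

This section defines the experiment, the scale on which we analyze it, and the distance between experiments.

We have scores $X_1,\dots,X_n$ with cdf $F$ and $Y_1,\dots,Y_m$ with cdf $G$. Put $N=n+m$ and $q=m/N$. The *label* $D_i$ is $1$ if the $i$th largest score is a $Y$, and $0$ otherwise. The empirical ROC curve $\widehat R$ moves up by $1/m$ at each label $1$ and right by $1/n$ at each label $0$. Observing $\widehat R$ is therefore the same as observing $(D_1,\dots,D_N)$. We call this experiment $\mathcal E_N$.

The *pooled scale* is given by the map $x\mapsto1-(1-q)F(x)-qG(x)$. For continuous $F$ and $G$, the two groups have densities on this scale of the form

$$f=\frac{1-p}{1-q},\qquad g=\frac pq,\qquad\text{where }0\le p\le1\text{ and }\int_0^1p=q. \tag{2}$$

We call $\theta=2\arcsin\sqrt p$ the *angle*. If $R$ is a continuously differentiable bijection of $[0,1]$, the law of the labels depends on $(F,G)$ only through $R$, and

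$$\theta\big((1-q)v+qR(v)\big)=2\arctan\sqrt{mR'(v)/n}. \tag{3}$$

For experiments $\mathcal E=(P_R)$ and $\mathcal F=(Q_R)$, the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_K\sup_R\mathrm{TV}(KP_R,Q_R)$. Here $K$ ranges over Markov kernels and TV is the total variation distance. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$. For any loss in $[0,1]$, a risk function attainable in one is then attainable in the other up to a uniform $o(1)$.

## 3 Approximation

This section introduces the experiments to be compared with $\mathcal E_N$.

Let $W$ be a Brownian motion and $B$ an independent Brownian bridge on $[0,1]$. Neither is observed. Extend $\theta$ continuously by constants outside $[0,1]$. In the *warped white noise model* $\mathcal W_N$ we observe

$$dZ(t)=\sqrt N\,\theta\Big(t+\frac{B(t)}{\sqrt N}\Big)dt+dW(t),\qquad0\le t\le1. \tag{4}$$

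When $\theta$ is differentiable, linearizing (4) gives the experiment $\mathcal G_N$, in which we observe

$$dZ(t)=\sqrt N\,\theta(t)\,dt+\theta'(t)B(t)\,dt+dW(t),\qquad0\le t\le1. \tag{5}$$

A *Gaussian experiment* is any family of Gaussian laws on $\mathbb R^{\mathbb N}$. Its means and covariances may depend on $R$ and $N$ in any way. Expansion in a basis shows that $\mathcal G_N$ is one.

The classical approximation $R+m^{-1/2}B_1(R)+n^{-1/2}R'B_2$, with independent bridges $B_1$ and $B_2$, cannot be used in place of (5). For smooth $R$ its quadratic variation has density $R'/m+R'^2/n$, which reveals $R$ without error.

## 4 Theory

For $0<\beta\le1$, let $[h]_\beta$ be the Hölder seminorm on $[0,1]$ and put $\|h\|_{(\beta)}=\|h\|_\infty+[h]_\beta$. For $1<\beta\le2$, put $\|h\|_{(\beta)}=\|h\|_\infty+\|h'\|_{(\beta-1)}$. We need two conditions for the global results.

**Condition 1.** (a) The $N$ scores are independent, and $F$ and $G$ are continuous.

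(b) We have $q\to q_0\in(0,1)$ as $N\to\infty$.

**Condition 2.** For fixed $0<\beta\le2$ and $L>0$, the parameter set is $\mathcal R(\beta,L)$. It consists of all continuously differentiable increasing bijections $R$ of $[0,1]$ with $\|\log R'\|_{(\beta)}\le L$.

Condition 2 concerns only the ROC curve, and $F$ need not have a density. The sets $\mathcal R(\beta,L)$ decrease as $\beta$ increases. Our first theorem determines when (4) is a valid approximation.

**Theorem 1.** *Assume Conditions 1 and 2. If $\beta>1/2$, then $\Delta(\mathcal E_N,\mathcal W_N)\to0$. If $\beta\le1/2$, then $\liminf\Delta(\mathcal E_N,\mathcal W_N)>0$.*

The second theorem determines when any Gaussian approximation is valid.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) If $\beta>1$, then $\Delta(\mathcal E_N,\mathcal G_N)\to0$.*

*(b) If $\beta>1$, there are maps $\Psi_N:\mathcal R(\beta,L)\to L^2[0,1]$ such that $\mathcal E_N$ is asymptotically equivalent to the white noise model $dZ=\sqrt N\,\Psi_N(R)\,dt+dW$.*

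*(c) If $\beta\le1$, then $\liminf\Delta(\mathcal E_N,\mathcal F_N)>0$ for every sequence $\mathcal F_N$ of Gaussian experiments indexed by $\mathcal R(\beta,L)$.*

We turn to the local theory, where Condition 2 is dropped.

**Condition 3.** The cdfs $F$ and $G$ are fixed, and the pooled scale and (2) are formed with $q_0$ in place of $q$. On this scale, the alternative densities $f_N$ and $g_N$ satisfy

$$\sqrt N\big(\sqrt{f_N}-\sqrt f\big)\to\tfrac12a\sqrt f,\qquad\sqrt N\big(\sqrt{g_N}-\sqrt g\big)\to\tfrac12b\sqrt g\qquad\text{in }L^2[0,1].$$

This is the usual differentiability in quadratic mean, and we call $(a,b)$ the *tangent*. Let $O\subset(0,1)$ be the union of the open intervals on which $\theta$ belongs to the Sobolev space $H^1$. Put $h_1=(1-p)a+pb$ and $h_2=\sqrt{p(1-p)}\,(b-a)$, and define

$$I=\inf_{c\in C_c^\infty(O)}\int_0^1\big\{(h_1-c')^2+(h_2-\theta'c)^2\big\}\,dt. \tag{6}$$

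Here $c$ and $\theta'c$ are zero outside $O$.

**Theorem 3.** *Assume Conditions 1 and 3. Under $(f,g)$, the log-likelihood ratio of the labels for $(f_N,g_N)$ against $(f,g)$ equals*

$$S_N^*-I/2+o_{\mathbb P}(1),\qquad\text{where }S_N^*\xrightarrow{\mathcal D}\mathcal N(0,I).$$

*If $G$ is absolutely continuous with respect to $F$, one can take for $S_N^*$ a weighted area $\int_0^1\widehat R(v)w_N(v)\,dv$ plus a constant, with a smooth deterministic signed weight $w_N$.*

The choice $c=0$ in (6) gives the information in the scores. The infimum removes the part that an increasing transformation of the scores can imitate. If $\theta$ is continuous and nowhere differentiable, then $O$ is empty and the ranks lose no local information.

Finally, smoothing procedures use the scores themselves. The next result extends the scope of Theorems 1 and 2 to such procedures.

**Proposition 1.** *Fix $n$ and $m$, and assume Conditions 1 (a) and 2. Consider a finite set of decisions and a loss in $[0,1]$ depending on the decision and on $R$. The minimax risk of randomized rules based on the scores, over all continuous $F$ and all $R\in\mathcal R(\beta,L)$, equals the minimax risk in $\mathcal E_N$.*

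## 5 Discussion

Condition 2 bounds the slope away from zero and infinity, in the same way as [Nussbaum, 1996] bounds the density from below. It excludes binormal curves other than the diagonal. Theorem 3 covers them.

The models (4) and (5) are explicit, but we do not construct the Markov kernels that realize the equivalence. The maps $\Psi_N$ come from an existence theorem and may depend on $N$. We do not determine the rates at which the Le Cam distances vanish.

## 6 Conclusion

For comparable sample sizes and Hölder balls of log-slopes, the empirical ROC curve has three regimes. It is asymptotically Gaussian for $\beta>1$. For $1/2<\beta\le1$ it is equivalent to warped white noise and to no Gaussian experiment. For $\beta\le1/2$ the warped model fails as well. LAN holds at every fixed continuous pair, so the Gaussian approximation fails only through a lack of uniformity.

## Supplementary materials

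## 7 Proofs

The constant $C$ may change from line to line, and $\Phi$ is the standard normal cdf. If $\mu$ and $\mu'$ are random drifts independent of $W$, conditioning on them gives

$$\mathrm{TV}(\mu\,dt+dW,\ \mu'dt+dW)\le\mathbb E\min(1,\|\mu-\mu'\|_2). \tag{7}$$

The same bound, with the Euclidean norm, holds for conditionally independent Bernoulli variables with success probabilities $\sin^2(\mu_i/2)$ and $\sin^2(\mu_i'/2)$. Indeed, their Hellinger affinities are $\cos((\mu_i-\mu_i')/2)$.

The first lemma passes between curves and angles. Put $\theta_q=2\arcsin\sqrt q$.

**Lemma 1.** *The following hold uniformly for large $N$.*

*(a) The angles of the curves in $\mathcal R(\beta,L)$ are bounded in $\|\cdot\|_{(\beta)}$ and take values in a compact subinterval of $(0,\pi)$.*

*(b) For $\beta\le1$ there is $\alpha_0>0$ such that every $\theta$ with $\int_0^1\sin^2(\theta/2)=q$ and $\|\theta-\theta_q\|_{(\beta)}\le\alpha_0$ is the angle of a curve in $\mathcal R(\beta,L)$.*

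*Proof of Lemma 1.* In (b), take the curve $t\mapsto(\int_0^tf,\int_0^tg)$ given by (2). In both parts, (3) reads

$$\log R'(v)=\zeta(\theta(t(v)))-\zeta(\theta_q),$$

where $\zeta(x)=2\log\tan(x/2)$ and $t(v)=(1-q)v+qR(v)$. The function $\zeta$ is a smooth diffeomorphism from $(0,\pi)$ to $\mathbb R$. The derivative $t'=1-q+qR'$ is bounded above and below, and is Lipschitz if $\beta>1$. Both claims follow by composition. □

The next lemma is the binary case of the theorem of [Grama and Nussbaum, 1998], with a small change in the noise level.

**Lemma 2.** *Let $1/2<\beta<1$. Let $\Sigma$ be a set of functions bounded in $\|\cdot\|_{(\beta)}$, with values in a compact subinterval of $(0,\pi)$. Let $|M-N|\le2\sqrt N\log N$. For $h\in\Sigma$, observing independent Bernoulli variables with success probabilities $\sin^2(h(i/M)/2)$, $1\le i\le M$, is asymptotically equivalent to observing $\sqrt N\,h\,dt+dW$.*

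*Proof of Lemma 2.* With $\sqrt M$ in place of $\sqrt N$, this is the cited theorem. To change the level, take $k=\lfloor N^\gamma\rfloor$ with $1/(2\beta)<\gamma<1$. In both white noise models, replace $h$ by its averages over $k$ equal intervals. By (7), this costs $O(\sqrt Nk^{-\beta})=o(1)$. The sufficient statistics are now $k$ independent normal variables with the same means in both models, and with variances $k/M$ and $k/N$ respectively. Their Kullback–Leibler divergence is $O(k(M/N-1)^2)=o(1)$. □

We can now prove the positive part of Theorem 1.

**Lemma 3.** *Under Conditions 1 and 2 with $\beta>1/2$, we have $\Delta(\mathcal E_N,\mathcal W_N)\to0$.*

*Proof of Lemma 3.* We may assume $\beta<1$. Let $M$ be either of $M_\pm=N\pm\lceil\sqrt N\log N\rceil$. Let $\mathcal B_M$ be the experiment of the labels of $M$ independent subjects, each diseased with probability $q$. Their ordered positions $T_1<\dots<T_M$ on the pooled scale are uniform order statistics. Given these positions, the labels are independent with success probabilities $p(T_i)$.

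By Theorem 1 of [Csörgő and Révész, 1978], the positions can be coupled with $B$ so that

$$\max_i\big|T_i-i/M-B(i/M)/\sqrt M\big|=O_{\mathbb P}(\log M/M).$$

Let $\psi$ interpolate $t+B(t)/\sqrt N$ linearly on $\lceil N/\log^2N\rceil$ equal intervals. By Gaussian tail bounds, the largest oscillation of $B/\sqrt N$ on these intervals is $O_{\mathbb P}(\log^{3/2}N/N)$. Also $|M^{-1/2}-N^{-1/2}|=O(\log N/N)$. Hence, with probability tending to one, $\psi$ is an increasing $2$-Lipschitz bijection of $[0,1]$ and

$$\sup_t\big|\psi(t)-t-B(t)/\sqrt N\big|+\max_i|T_i-\psi(i/M)|\le\log^2N/N.$$

When $\psi$ is not such a bijection, redefine it as the identity.

Replace $T_i$ by $\psi(i/M)$ in $\mathcal B_M$, and $t+B(t)/\sqrt N$ by $\psi(t)$ in $\mathcal W_N$. By (7), this costs $C\sqrt N(\log^2N/N)^\beta+o(1)=o(1)$, uniformly in $R$. By Lemma 1, all the functions $\theta\circ\psi$ lie in one set $\Sigma$ as in Lemma 2. The kernels of that lemma do not depend on $h=\theta\circ\psi$, so their error bounds can be integrated over $\psi$. Thus $\Delta(\mathcal B_{M_\pm},\mathcal W_N)\to0$.

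With probability tending to one, $\mathcal B_{M_+}$ has at least $n$ labels $0$ and $m$ labels $1$. Deleting the surplus uniformly at random shows that $\delta(\mathcal B_{M_+},\mathcal E_N)\to0$. Likewise, drawing binomial group sizes and deleting labels shows that $\delta(\mathcal E_N,\mathcal B_{M_-})\to0$. The triangle inequality completes the proof. □

We next build the counterexample at $\beta=1/2$. The use of many independent cells comes from [Brown and Zhang, 1998], and the use of skewed bumps with an asymmetric prior from [Ray and Schmidt-Hieber, 2018]. The ramps are added to deal with the warp.

Fix a small $\alpha>0$ and a number $\bar p\ne1/2$ with $|\bar p-q_0|\le\alpha$. Put $\bar\theta=2\arcsin\sqrt{\bar p}$ and $\kappa=1/(\bar p(1-\bar p))$. Let $\phi$ be smooth and supported in $[-1,1]$, with $\int\phi=0$, $\int\phi^2=1$ and $\int\phi^3\ne0$. Let $\chi$ be smooth and supported in $[-3,3]$, with $\chi(x)=x$ on $[-2,2]$. For a large constant $A$, put

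$$w=\frac A{\sqrt N},\qquad\eta=\frac1{\sqrt{Nw}}=\frac{\sqrt w}A,\qquad J=\lfloor(50w)^{-1/2}\rfloor,\qquad t_j=\frac13+16jw\quad(1\le j\le J^2).$$

Note that $J\eta\to1/(\sqrt{50}A)$. For $\sigma\in\{0,1\}^{J^2}$, define $p$, or equivalently $\theta$, as follows.

- On the *cell* $t_j+w[-1,1]$, let $p(t)=\bar p+(2\sigma_j-1)\eta\,\phi((t-t_j)/w)$.
- On the *ramp* $t_j+w[5,11]$, let $\theta(t)=\bar\theta+\alpha\sqrt w\,\chi((t-t_j)/w-8)$.
- Elsewhere, let $p$ be $\bar p$ plus a multiple of a fixed smooth density supported in $(0,1/4)$, chosen so that $\int p=q$.

The multiple does not depend on $\sigma$, and is at most $2\alpha$ in absolute value for large $N$. Thus $\|\theta-\theta_q\|_{(1/2)}\le C(\alpha+1/A)$. By Lemma 1, these are angles of distinct curves in $\mathcal R(1/2,L)$ if $\alpha$ is small and $A$ is large. Until the end of the proof of Theorem 1, constants do not depend on $A$.

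Let the $\sigma_j$ be independent Bernoulli variables with success probability $\omega$. As a reference, consider estimating one $\sigma_j$ under squared loss from $S\sim\mathcal N((2\sigma_j-1)\sqrt\kappa,1)$. Let $d(S)$ be the posterior mean and $\rho$ the Bayes risk. We say that an estimator $\widehat\sigma$ *succeeds* if $\|\widehat\sigma-\sigma\|_2^2\le J^2\rho$. The following lemma limits what the labels can achieve.

**Lemma 4.** *There are $\omega\in(0,1)$ and $c_0>0$, independent of $A$, such that every estimator in $\mathcal E_N$ succeeds with probability at most $\Phi(-c_0/A)+o(1)$.*

*Proof of Lemma 4.* Consider independent Poisson processes on $[0,1]$ with intensities $M_+p$ and $M_+(1-p)$. Random deletion produces $\mathcal E_N$ from them with error $o(1)$, so it suffices to treat this experiment. Its cells are independent and identically distributed, and the data outside them do not involve $\sigma$.

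Let $P_0$ and $P_1$ be the two densities of the data in one cell, and put $\gamma=\frac12\log(\omega/(1-\omega))$. The Bayes risk is the integral of $xy/(x+y)$, where $x=\omega P_1$ and $y=(1-\omega)P_0$. The Fourier transform of the hyperbolic secant gives

$$\frac{xy}{x+y}=\frac14\int_{\mathbb R}\frac{x^{(1+i\tau)/2}y^{(1-i\tau)/2}}{\cosh(\pi\tau/2)}\,d\tau.$$

The Bayes risk of one cell is therefore

$$\rho_N=\frac{\sqrt{\omega(1-\omega)}}4\int_{\mathbb R}\frac{e^{i\gamma\tau+k(\tau)}}{\cosh(\pi\tau/2)}\,d\tau,\qquad e^{k(\tau)}=\int P_1^sP_0^{1-s},\quad s=\frac{1+i\tau}2. \tag{8}$$

The reference risk $\rho$ has the same form, with $k(\tau)=-(1+\tau^2)\kappa/2$. In the Poisson experiment, with $p_\pm=\bar p\pm\eta\phi$,

$$k(\tau)=M_+w\int_{-1}^1\big\{p_+^sp_-^{1-s}+(1-p_+)^s(1-p_-)^{1-s}-1\big\}.$$

For $|x|\le1/2$ and all real $\tau$, Taylor's formula gives

$$(1+x)^s(1-x)^{1-s}=1+i\tau x-(1+\tau^2)\Big(\frac{x^2}2+\frac{i\tau x^3}6\Big)+O\big((1+\tau^4)x^4\big).$$

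Since $M_+w\eta^2=M_+/N=1+o(\eta)$, we obtain uniformly in $\tau$

$$k(\tau)=-(1+\tau^2)\Big(\frac\kappa2+i\tau\kappa_3\eta\Big)+(1+\tau^4)\,o(\eta),\qquad\kappa_3=\frac{\bar p^{-2}-(1-\bar p)^{-2}}6\int\phi^3\ne0.$$

Both $k(\tau)$ and its approximation have nonpositive real part, and the exponential is $1$-Lipschitz on that half-plane. Hence (8) yields $\rho_N=\rho+c_1\eta+o(\eta)$, where

$$c_1=\frac{\kappa_3\sqrt{\omega(1-\omega)}}4\int_{\mathbb R}\frac{\tau\sin(\gamma\tau)(1+\tau^2)e^{-\kappa(1+\tau^2)/2}}{\cosh(\pi\tau/2)}\,d\tau.$$

Choose $\omega$ so that $\gamma$ is small and has the sign of $\kappa_3$. Then $c_1>0$.

Let $\bar\sigma$ be the posterior mean, and let $\xi$ be the component of $\sigma-\bar\sigma$ in the direction of $\widehat\sigma-\bar\sigma$. Then

$$\|\widehat\sigma-\sigma\|_2^2\ge\|\bar\sigma-\sigma\|_2^2-\xi^2,$$

and $\mathbb E\xi^2\le1$ because the posterior is a product measure. The first term on the right is a sum of $J^2$ independent, identically distributed variables in $[0,1]$ with mean $\rho_N$. Put $c_0=c_1/\sqrt{50}$. By the central limit theorem, every subsequential limit of $(\|\bar\sigma-\sigma\|_2^2-J^2\rho)/J$ is normal with mean $c_0/A$ and variance at most one. The claim follows. □

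The next lemma shows that the ramps make the warp almost harmless in (4).

**Lemma 5.** *Some estimator in $\mathcal W_N$ succeeds with probability at least $1/2-C/A^2-o(1)$.*

*Proof of Lemma 5.* We work on the event $\Omega=\{\|B\|_\infty\le A\}$, whose complement has probability at most $2e^{-2A^2}$. On $\Omega$ the warp moves each point by at most $w$. Divide the indices into $J$ batches of $J$ consecutive indices.

On $t_j+w[7,9]$, the drift in (4) equals the known function $\sqrt N\theta(t)$ plus $\alpha w^{-1/2}B(t)$. Averaging over these intervals in batch $k$, we obtain the average of $B$ over them plus a normal error of variance $1/(2\alpha^2J)$. Let $\widehat B_k$ be this estimate, truncated to $[-A,A]$. Let $e_k$ be the supremum of $|B(t)-\widehat B_k|/A$ over the interval spanned by the sets $t_j+w[-2,9]$ of the batch. This interval has length at most $16Jw$, so

$$\mathbb E[e_k^2\mathbf 1_\Omega]\le C(Jw+1/J)/A^2\le C\eta/A. \tag{9}$$

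For $j$ in batch $k$, put $\widehat\sigma_j=d(S_j)$, where

$$S_j=w^{-1/2}\int\phi\big((t-t_j)/w+\widehat B_k/A\big)\,dZ(t).$$

Condition on $B$ and on the noise used in the $\widehat B_k$. The statistic $S_j$ uses only times in $t_j+w[-2,2]$, and their warped images meet no ramp and no other cell. So the pairs $(\sigma_j,S_j)$ are conditionally independent.

We have $2\arcsin\sqrt{\bar p+u}=\bar\theta+\sqrt\kappa\,u+C'u^2+O(u^3)$ for a constant $C'$. Since $\int\phi=0$ and $\eta\sqrt{Nw}=1$, it follows that

$$S_j\sim\mathcal N\big((2\sigma_j-1)(\sqrt\kappa+x_j)+y_j,\ 1\big),$$

where $x_j$ and $y_j$ do not depend on $\sigma$, $y_j=O(\eta)$, and

$$x_j=\sqrt\kappa\Big\{\int\phi(x+\widehat B_k/A)\,\phi\big(x+B(t_j+wx)/A\big)\,dx-1\Big\}+O(\eta^2).$$

In particular, $x_j$ is bounded and $|x_j|\le C(e_k+\eta^2)$. By Taylor's formula and $\int\phi\phi'=0$,

$$x_j=\frac{\sqrt\kappa}A\int_{-2}^2(\phi\phi')(x+\widehat B_k/A)\,\{B(t_j+wx)-B(t_j)\}\,dx+O(e_k^2+\eta^2). \tag{10}$$

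The risk of $d$ is a smooth function of $(x_j,y_j)$ with bounded second derivatives. Its derivative in $y_j$ vanishes at the origin, because $d$ is the Bayes rule there. The conditional mean of the total loss is therefore $J^2\rho+E$, with

$$|E|\le C\Big|\sum_jx_j\Big|+C\sum_j(x_j^2+y_j^2).$$

In (10), the factor $\phi\phi'$ is the same throughout a batch. For fixed $x$, the sum over a batch of the increments in braces is centered, with variance at most $2Jw$. Together with (9), this gives

$$\mathbb E[|E|\mathbf 1_\Omega]/J\le C\sqrt{Jw}/A+CJ(\eta/A+\eta^2)\le C/A^2+o(1).$$

The individual losses lie in $[0,1]$. Their conditional variances are bounded below, since $(x_j,y_j)$ stays in a compact set. By the Berry–Esseen theorem, the conditional probability of success is at least $1/2-C(|E|+1)/J$. Taking expectations proves the lemma. □

*Proof of Theorem 1.* The first claim is Lemma 3. For large fixed $A$ we have $1/2-C/A^2>\Phi(-c_0/A)$. Lemmas 4 and 5 then show that $\liminf\delta(\mathcal E_N,\mathcal W_N)>0$ on $\mathcal R(1/2,L)$. This set is contained in $\mathcal R(\beta,L)$ for every $\beta\le1/2$. □

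Theorem 2 needs two further lemmas. The first stabilizes a covariance matrix by increasing the dimension.

**Lemma 6.** *Let $\Gamma(x)$ be a positive definite matrix depending smoothly on $x\in\mathbb R^d$. There is a smooth map $\iota:\mathbb R^d\to\mathbb R^{d'}$ such that the experiments $\mathcal N(\sqrt Nx,\Gamma(x))$ and $\mathcal N(\sqrt N\iota(x),\mathrm{Id})$ are asymptotically equivalent over every compact set of $x$.*

*Proof of Lemma 6.* By [Nash, 1956], every smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space. This gives an embedding $\iota$ with $(D\iota)^\top D\iota=\Gamma^{-1}$. Since $\mathbb R^d$ is contractible, the normal spaces have a smooth orthonormal frame $\nu$. The map $(y,z)\mapsto\iota(y)+\nu(y)z$ gives coordinates in a neighborhood of the image of the compact set.

Write an observation from $\mathcal N(\iota(x),\mathrm{Id}/N)$ in these coordinates, which is possible with probability tending to one. By the change of variables formula, the density of $\sqrt N(y-x,z)$ converges to that of $\mathcal N(0,\Gamma(x))\otimes\mathcal N(0,\mathrm{Id})$. The convergence is uniform in $x$ and on bounded sets, so it holds in total variation uniformly in $x$. Discarding $z$ and simulating $z$ give the two required kernels. □

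The second lemma says that Gaussian likelihood ratios cannot be both bounded and informative, even in the limit.

**Lemma 7.** *Let $P_+$ and $P_-$ be Gaussian laws depending on $N$. Suppose that $P_\pm(E)\le CP_\mp(E)+o(1)$ uniformly over events $E$, for a fixed $C$. Then $\mathrm{TV}(P_+,P_-)\to0$.*

*Proof of Lemma 7.* For large $N$ the laws are not mutually singular. By the Feldman–Hájek theorem ([Bogachev, 1998], Sections 2.7 and 6.4), they are then equivalent, and under $P_-$

$$\Lambda=\log\frac{dP_+}{dP_-}=a_0+\sum_{k\ge1}\{a_k\zeta_k+b_k(\zeta_k^2-1)\},$$

with independent standard normal $\zeta_k$. Each term is normal or an affine function of a noncentral chi-squared variable. Hence $\Lambda$ is infinitely divisible.

Applying the hypothesis to $\{\Lambda>\log2C\}$ and $\{\Lambda<-\log2C\}$ gives $P_-(|\Lambda|>\log2C)\to0$. Every subsequential limit of $\Lambda$ is thus bounded and infinitely divisible, and so is a constant $\ell$. By the hypothesis, $\Lambda\to\ell$ in probability under $P_+$ as well. Since both laws have mass one, $\ell=0$, and the claim follows. □

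*Proof of Theorem 2.* (a) Where $t+B(t)/\sqrt N\in[0,1]$, the drifts in (4) and (5) differ by at most $C\|B\|_\infty^\beta N^{(1-\beta)/2}$. The remaining times have measure at most $2\|B\|_\infty/\sqrt N$, and there the difference is at most $C\|B\|_\infty$. Apply (7) and Lemma 3.

(b) Let $\Pi_d$ be the projection on the first $d$ functions of the cosine basis of $L^2[0,1]$. Integration by parts shows that $(\Pi_d\theta)'$ is a partial sum of the sine series of $\theta'$. By Lemma 1, the functions $\theta'$ lie in one compact subset of $L^2[0,1]$. Projections converge uniformly on compact sets, so dominated convergence gives

$$\sup_\theta\mathbb E\big\|\theta'B-\Pi_d\big((\Pi_d\theta)'B\big)\big\|_2\to0\quad\text{as }d\to\infty.$$

By (7), we may replace $\theta'B$ in (5) by $\Pi_d((\Pi_d\theta)'B)$, at a cost that vanishes as $d\to\infty$ uniformly in $N$.

Let $x$ be the vector of the first $d$ coefficients of $\theta$. The first $d$ observed coefficients now have law $\mathcal N(\sqrt Nx,\Gamma(x))$, where $\Gamma(x)\succeq\mathrm{Id}$ is a polynomial in $x$. The others form an independent white noise observation of $\sqrt N(\theta-\Pi_d\theta)$. By Lemma 6, for fixed $d$ this experiment is asymptotically equivalent to white noise with signal $\sqrt N(\iota(x),\theta-\Pi_d\theta)$. This signal lies in a Hilbert space isometric to $L^2[0,1]$. Letting $d$ grow slowly with $N$ and using (a) proves (b).

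(c) Let $\phi_0\ne0$ be smooth and supported in $[1/3,2/3]$. For small $\alpha>0$, put

$$\theta_\pm(t)=\theta_q+c_\pm\pm\alpha N^{-1/2}\phi_0(t)\cos(\sqrt Nt).$$

Since $\int\phi_0(t)\cos(\sqrt Nt)\,dt=O(N^{-1/2})$, we can choose $c_\pm=O(1/N)$ so that $\int\sin^2(\theta_\pm/2)=q$. By Lemma 1, these are the angles of two curves in $\mathcal R(1,L)\subset\mathcal R(\beta,L)$. By Lemma 3 with exponent $1$ and by (7), the restriction of $\mathcal E_N$ to these curves is asymptotically equivalent to the pair of laws

$$Q_\pm:\quad dZ(t)=\pm\alpha\,\phi_0(t)\cos\big(\sqrt Nt+B(t)\big)\,dt+dW(t).$$

Given the increments of $B$ on $[1/3,2/3]$, the variable $B(1/3)$ is normal with variance $1/6$. Its conditional density modulo $2\pi$ therefore lies between two positive absolute constants. Changing the sign of the drift amounts to adding $\pi$ to this variable. Hence, for all $N$,

$$C^{-1}\le dQ_+/dQ_-\le C. \tag{11}$$

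On the other hand, the statistic $\int\phi_0(t)\cos(\sqrt Nt)\,dZ(t)$ has bounded second moments. Its mean under $Q_\pm$ is

$$\pm\alpha\int\phi_0(t)^2\cos^2(\sqrt Nt)\,e^{-t(1-t)/2}\,dt,$$

which stays away from zero. By the Cauchy–Schwarz inequality,

$$\liminf\mathrm{TV}(Q_+,Q_-)>0. \tag{12}$$

Suppose that $\Delta(\mathcal E_N,\mathcal F_N)\to0$ along a subsequence, and let $P_\pm$ be the Gaussian laws of the two curves. Markov kernels preserve (11), so Lemma 7 gives $\mathrm{TV}(P_+,P_-)\to0$. The kernels in the other direction then give $\mathrm{TV}(Q_+,Q_-)\to0$, contradicting (12). □

We now turn to Theorem 3. Until the end of its proof, the observations, their cdfs $F,G$ and their empirical cdfs $F_n,G_m$ are on the pooled scale. The tangents $h=(a,b)$, with $\int af=\int bg=0$, form a Hilbert space with

$$\|h\|^2=(1-q_0)\int a^2f+q_0\int b^2g=\int(h_1^2+h_2^2).$$

Put $S_N(h)=N^{-1/2}\{\sum_ia(X_i)+\sum_jb(Y_j)\}$. By the standard LAN expansion, the log-likelihood ratio of the full data is

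$$S_N(h)-\|h\|^2/2+o_{\mathbb P}(1). \tag{13}$$

Let $H=(1-\epsilon)F+\epsilon G$ and $H_N=(1-\epsilon)F_n+\epsilon G_m$. We take $\epsilon=0$ if $G$ is absolutely continuous with respect to $F$, and $\epsilon=1/2$ otherwise. In both cases $H$ is strictly increasing on $[0,1]$. For smooth $\varphi$, the statistic $\int\varphi(H_N)\,dG_m$ is a function of the labels. As in [Chernoff and Savage, 1958],

$$\int\varphi(H_N)\,dG_m=\int\varphi(H)\,dG_m+\int\varphi'(H)(H_N-H)\,dG+O_{\mathbb P}(1/N).$$

Here the remainder is a quadratic Taylor term plus a degenerate V-statistic with bounded kernel. There is therefore a tangent $h_\varphi$, linear in $\varphi$, such that

$$\sqrt N\Big\{\int\varphi(H_N)\,dG_m-\int\varphi(H)\,dG\Big\}=S_N(h_\varphi)+o_{\mathbb P}(1). \tag{14}$$

Let $\mathcal V$ be the closure of the space of all $h_\varphi$. The next lemma identifies its orthogonal complement.

**Lemma 8.** *The space $\mathcal V^\perp$ is the closure of the tangents $\tau_c=((fc)'/f,(gc)'/g)$ with $c\in C_c^\infty(O)$. The components $(h_1,h_2)$ of $\tau_c$ are $(c',\theta'c)$.*

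*Proof of Lemma 8.* We have $\sqrt{(1-q_0)f}=\cos(\theta/2)$ and $\sqrt{q_0g}=\sin(\theta/2)$. Thus $\theta\in H^1$ on an interval exactly when $\sqrt f$ and $\sqrt g$ are both in $H^1$ there. The second claim follows by differentiation, since $\theta'=0$ almost everywhere on the part of $O$ where $p\in\{0,1\}$.

For $h=(a,b)$, put $U(t)=\int_0^taf$ and $V(t)=\int_0^tbg$. Integration by parts gives

$$\langle h_\varphi,h\rangle=\int\varphi(H)bg+\int\varphi'(H)\{(1-\epsilon)U+\epsilon V\}g=(1-\epsilon)\int\varphi'(H)(Ug-Vf).$$

So $h\in\mathcal V^\perp$ if and only if $Ug=Vf$ almost everywhere. In particular, $\tau_c\in\mathcal V^\perp$.

Conversely, suppose that $Ug=Vf$, and put $c=(1-q_0)U+q_0V$. Then $c(0)=c(1)=0$ and $c'=h_1$. Since $(1-q_0)f+q_0g=1$, we also have $U=fc$ and $V=gc$ almost everywhere.

On the open set $\{c\ne0\}$, the function $f=U/c$ is locally in $H^1$, with $f'=f(a-c')/c$. For $s>0$, the derivative of $\sqrt{f+s}$ is dominated by $\sqrt f\,|a-c'|/|c|$, which is locally square integrable. Letting $s\downarrow0$ shows that $\sqrt f$ is locally in $H^1$, and the same holds for $\sqrt g$. Hence $\{c\ne0\}\subset O$. On this set $p'c=p(b-c')=p(1-p)(b-a)$, so $h_2=\theta'c$.

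On $\{c=0\}$, the functions $U$ and $V$ vanish almost everywhere, and hence so do their derivatives. Thus $h_1=h_2=0$ almost everywhere there.

The truncations $c_s=\operatorname{sgn}(c)(|c|-s)_+$ have compact support in $O$. By dominated convergence, $(c_s',\theta'c_s)\to(h_1,h_2)$ in $L^2$ as $s\downarrow0$. Mollifying $c_s$ completes the proof. □

The last step replaces a likelihood ratio by a rank statistic, an idea also used by [Hoff et al., 2014].

*Proof of Theorem 3.* Write $h=h_{\mathcal V}+h_\perp$ with $h_{\mathcal V}\in\mathcal V$ and $h_\perp\in\mathcal V^\perp$. By Lemma 8, $\|h_{\mathcal V}\|^2=I$. Let $P$, $Q$ and $Q'$ be the laws of the full data under $(f,g)$, under $(f_N,g_N)$, and under alternatives with tangent $h_\perp$. They are mutually contiguous by (13).

For $c\in C_c^\infty(O)$ and large $N$, the map $\psi(t)=t+c(t)/\sqrt N$ is an increasing bijection of $[0,1]$. The pair $(F\circ\psi,G\circ\psi)$ gives the labels the same law as $(F,G)$. Its root densities are $\sqrt{(f\circ\psi)\psi'}$ and $\sqrt{(g\circ\psi)\psi'}$. As $\sqrt f$ and $\sqrt g$ are in $H^1$ near the support of $c$, this pair has tangent $\tau_c$. By the Hellinger bound for products, its law is within $\|h_\perp-\tau_c\|+o(1)$ of $Q'$ in total variation. Lemma 8 now shows that the laws of the labels under $P$ and $Q'$ are at distance $o(1)$.

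By (14) and a diagonal argument, there are smooth $\varphi_N$ for which the left side of (14), denoted by $S_N^*$, equals $S_N(h_{\mathcal V})+o_{\mathbb P}(1)$. Thus $S_N^*\xrightarrow{\mathcal D}\mathcal N(0,I)$. By (13) and orthogonality,

$$dQ/dQ'=\ell_N+o_{\mathbb P}(1),\qquad\ell_N=\exp(S_N^*-I/2).$$

By contiguity, the singular parts are negligible and $dQ/dQ'$ is uniformly integrable under $Q'$. Therefore $\mathbb E_{Q'}[|dQ/dQ'-\ell_N|\mathbf 1_{\{\ell_N\le k\}}]\to0$ for each $k$. Since $\ell_N$ is a tight function of the labels, conditioning shows that the likelihood ratio of the labels for $Q$ against $Q'$ is $\ell_N+o_{\mathbb P}(1)$. By the previous paragraph, the same holds for $Q$ against $P$.

Finally, if $\epsilon=0$, then $\int\varphi(F_n)\,dG_m=\varphi(1)-\int_0^1\widehat R(v)\varphi'(v)\,dv$. So $S_N^*$ is a weighted area plus a constant. □

The proof of Proposition 1 follows a known pattern of reduction to order-invariant rules (see [Moran et al., 1985] and [Yu and Chow, 1991]).

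*Proof of Proposition 1.* Rules based on the labels are also rules based on the scores. For the converse, fix a rule based on the scores and $\varepsilon>0$. Consider $N$ distinct unit intervals $[i,i+1)$ with $i\in\mathbb N$. For each of the $N!$ assignments of the observations to these intervals, record the law of the decision when the scores are independent and uniform in their intervals. Round each law to a finite $\varepsilon$-net in total variation. This colors the $N$-subsets of $\mathbb N$ with finitely many colors. By Ramsey's theorem, for every $k$ there are $k$ intervals all of whose $N$-subsets have the same color.

Let $F$ be uniform on their union and let $G=1-R(1-F)$. Replacing the density of $G$ by its average on each interval costs at most $Cmk^{-\min(\beta,1)}$ in total variation, uniformly in $R$. Two scores share an interval with probability at most $CN^2/k$. For large $k$, the law of the decision is thus within $2\varepsilon$ of that of the rank rule defined by the common color, for every $R$. Given the labels, the ranks are uniform over the compatible permutations, so this rule can be run from the labels. Letting $\varepsilon\downarrow0$ proves the claim. □
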